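\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Characterizations and the Best Bahadur Efficiency\\ of Parameter-Free Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test is parameter-free if, for each sample size, its $p$-value has the same distribution under all members of the null family. For an arbitrary family of laws of i.i.d.\ observations, the largest Bahadur slope of such tests is found, when randomization is allowed and the slope must hold uniformly in a weak neighbourhood of the alternative. It is twice the Kullback--Leibler distance to the limits of approximate solutions of the equidistribution identities that the family satisfies. One test attains it at all alternatives.

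Hence, on a compact sample space, every characterization by continuous statistics yields a randomized parameter-free test that is Bahadur optimal in the usual sense. Such a test also exists for symmetry about an unknown centre on the line. Characterizations are then obtained for the family of all solutions of a linear differential equation whose coefficients are analytic and depend linearly on the parameters. For its absolutely continuous members randomization is removed. In particular, the generalized Pareto family with unknown shape and scale has a non-randomized parameter-free test that is Bahadur optimal against every alternative other than a point mass.
\end{abstract}

\noindent keywords: \texttt{characterization, similar test, Bahadur efficiency,\\ $U$-statistics, ancillary statistic}

\section{Introduction}

Goodness of fit hypotheses are usually composite, and the first obstacle in testing them is the unknown parameter. Linnik \cite{Lin53} suggested using a characterization: if the null family consists of the laws under which two statistics are equidistributed, one compares their empirical distributions. Many tests have been built in this way, and they are commonly ranked by Bahadur efficiency (see the survey \cite{Nik}).

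A typical case is the paper of Milo\v sevi\'c \cite{Mil}, which rests on a theorem of Obradovi\'c \cite{Obr}:

\medskip
\textit{Non-negative i.i.d.\ variables whose density is given by its Maclaurin series satisfy $X_0+\mathrm{med}(X_1,X_2,X_3)\overset{d}{=}\max(X_1,X_2,X_3)$ only if they are exponential.}
\medskip

\noindent The local efficiencies reported in \cite{Mil} for the resulting integral and Kolmogorov-type tests lie between $0.21$ and $0.92$. The chief merit claimed for these tests is that they do not depend on the unknown scale.

This merit is due to scale invariance. For a family with a shape parameter, the same recipe in general gives a statistic whose null law depends on the parameter. So it is natural to ask whether a characterization by itself can remove the parameter, at what cost in efficiency, and which families have a characterization. The last question is raised in \cite[Section 7]{Nik}.

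Parameter-free, or similar, tests are classically obtained by invariance or by conditioning on a sufficient statistic (see e.g.\ \cite{OS}). Non-trivial ones need not exist \cite{Fel}, and they are absent in generic smooth parametric models, where the order statistic is complete \cite{Mat}. Incomplete exponential families were studied in \cite{Wij,Lin68}, and approximately similar tests in \cite{BJ}. The closest earlier work is that of Zhang, Ramdas and Wang \cite{ZRW}, who give criteria for the existence of non-trivial exactly uniform $p$-values and of betting variables with null mean exactly one. For finite sample spaces see also \cite{McC}. Optimal slopes are well understood when the size only has to be bounded by the level \cite{Hoe,Bah,Tus}, now even for arbitrary null families \cite{RR}. We know of no such general result for parameter-free tests, even for multinomial models.

Our main theorem is the following. The terms are defined in section 2.

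\medskip
\textit{For every family $\cP$, the largest locally uniform Bahadur slope of a randomized parameter-free test at an alternative $F$ is $2K(F,\cP^*)$, where $\cP^*$ is the set of limits of approximate solutions of the identities satisfied by $\cP$. A single test attains this value for all $F$.}
\medskip

\noindent Thus the identities determine what parameter-free tests can achieve. On a compact space any characterization by continuous statistics, however inefficient the usual tests based on it, leads to a parameter-free test of efficiency one.

Section 2 contains the construction of the test and its Bahadur efficiency. In section 3 we characterize families defined by differential equations and remove the randomization. Section 4 treats symmetry about an unknown centre, and section 5 makes a comparison with conservative tests.

\section{Parameter-free Test $p_n$}

Let the sample space $\cX$ be a dense Borel subset of a compact metric space $\overline{\cX}$, for instance $\R\subset[-\infty,\infty]$. Let $\cM\subset\overline{\cM}$ be the sets of probability laws on $\cX$ and $\overline{\cX}$. With the weak topology, $\overline{\cM}$ is compact and metrizable. The observations $X_1,X_2,\dots$ are i.i.d., and the null hypothesis is any non-empty set $\cP\subset\cM$.

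We write $K(F,G)=\int\log(dF/dG)\,dF$, with value $\infty$ unless $F\ll G$, and $K(F,\mathcal A)=\inf_{G\in\mathcal A}K(F,G)$. By the Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ},
\begin{equation}\label{DV}
K(F,G)=\sup_\varphi\Big\{\int\varphi\,dF-\log\int e^{\varphi}dG\Big\},
\end{equation}
where $\varphi$ runs over either the continuous or the bounded Borel functions on $\overline{\cX}$.

A \emph{kernel} of degree $m$ is a bounded Borel function $h$ on $\cX^m$. We put $h(G)=E_Gh(X_1,\dots,X_m)$. Sums and products of such functionals have the same form. A kernel is an \emph{identity} if $h(P)=0$ for all $P\in\cP$.

A relation $T_1\overset{d}{=}T_2$ valid on $\cP$ amounts to the identities $\varphi(T_1)-\varphi(T_2)$, with $\varphi$ bounded and continuous. Conversely, an identity with $|h|\le1$ states that $I\{2U<1+h\}\overset{d}{=}I\{2U<1\}$. Here and below $U$ is uniform on $(0,1)$ and independent of the sample. Define
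\[
\widehat{\cP}=\bigcap_h\{G\in\cM: h(G)=0\},\qquad
\cP^*=\bigcap_h\mathrm{cl}\,\{G\in\cM:|h(G)|\le1\},
\]
where $h$ runs over all identities and the closure is taken in $\overline{\cM}$. Since identities may be rescaled, the bound $1$ stands for an arbitrarily small tolerance. The set $\cP^*$ is compact, and $\cP\subset\widehat{\cP}\subset\cP^*$.

A \emph{parameter-free test} is a sequence of Borel statistics $p_n(X_1,\dots,X_n,U)\in[0,1]$ such that, for each $n$, the law of $p_n$ is the same for all $P\in\cP$ and gives mass at most $\alpha$ to $[0,\alpha]$ for every $\alpha$. The attained level of any statistic with a parameter-free null law is of this kind. The test is \emph{exact} if the null law of $p_n$ is uniform.

The \emph{Bahadur exact slope} at $F\in\cM$ is the almost sure limit of $-2n^{-1}\log p_n$. It cannot exceed $2K(F,\cP)$ \cite{Bah}, and the test is \emph{Bahadur optimal} at $F$ if equality holds. The \emph{locally uniform slope} at $F$ is the supremum of the numbers $2c\ge0$ for which $F$ has an open neighbourhood $O\subset\overline{\cM}$ with
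\begin{equation}\label{unif}
\inf_{G\in O\cap\cM}P_G\{p_n\le e^{-nc}\}\to1 .
\end{equation}

\subsection{Construction}

We begin with a standard covering argument.

\begin{lemma}\label{cover}
Let $F\in\cM$ and $0<c<K(F,\cP^*)$. There are $b\ge1$ and a continuous $w>0$ on $\overline{\cX}^{\,b}$ such that $w(G)<1$ for all $G\in\cP^*$ and $E_F\log w>bc$.
\end{lemma}

\pf By \eqref{DV}, after adding a constant to $\varphi$, each $G\in\cP^*$ has a continuous $\varphi$ with $\int e^\varphi dG<1$ and $\int\varphi\,dF>c$. The first inequality is an open condition on $G$, so finitely many functions $\varphi_1,\dots,\varphi_k$ serve all of $\cP^*$. Put
\[
w(x_1,\dots,x_b)=\min_{i\le k}\exp\sum_{l=1}^b\varphi_i(x_l).
\]
Then $w(G)\le\min_i(\int e^{\varphi_i}dG)^b<1$ on $\cP^*$. By the law of large numbers and bounded convergence, $b^{-1}E_F\log w\to\min_i\int\varphi_i\,dF>c$ as $b\to\infty$. \epf

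The next lemma is the main step. It uses an identity to make the null mean exactly one, at the price of a fixed number of extra observations. The positivity argument is a version of P\'olya's theorem on positive forms \cite{Pol}.

\begin{lemma}\label{exact}
Let $F\in\cM$ and $0<c<K(F,\cP^*)$. There are a kernel $e$ of some degree $m$, with $\inf e>0$, and an open neighbourhood $O$ of $F$ such that
\[
e(P)=1\quad(P\in\cP),\qquad m^{-1}E_G\log e>c\quad(G\in O\cap\cM).
\]
\end{lemma}

\pf Take $w$ from lemma \ref{cover} and $\delta\in(0,1)$ with $w(G)<1-\delta$ on $\cP^*$. The compact set $\{G\in\overline{\cM}:w(G)\ge1-\delta\}$ misses $\cP^*$. Hence it misses the intersection of finitely many of the closed sets defining $\cP^*$, say those given by $h_1,\dots,h_k$. Put
\[
r(G)=1-w(G)+\|w\|_\infty\sum_{i=1}^kh_i(G)^2,\qquad G\in\cM .
\]
If all $|h_i(G)|\le1$, then $r(G)>\delta$. Otherwise $r(G)\ge1$. So $r\ge\delta$ on the whole of $\cM$, while $r(P)=1-w(P)$ for $P\in\cP$.

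Choose a kernel for $r$, of degree $d$ and bounded by $C$, and let $R$ be its $U$-statistic for a sample of size $M$. The corresponding $V$-statistic is the value of $r$ at the empirical law, so it is at least $\delta$. The two statistics differ by at most $Cd(d-1)/M$. Fix $M$ so large that $R\ge0$ everywhere.

Take disjoint blocks of observations $Y_1,\dots,Y_L$ of size $b$ and one more block $Z$ of size $M$. With $W_j=w(Y_1)\cdots w(Y_j)$ and $W_0=1$, define
\[
e=W_L+R(Z)\sum_{j=0}^{L-1}W_j,\qquad m=Lb+M .
\]
For $P\in\cP$, independence gives
\[
e(P)=w(P)^L+(1-w(P))\sum_{j=0}^{L-1}w(P)^j=1.
\]
Since $e\ge W_L$, we have $\inf e>0$ and $m^{-1}E_G\log e\ge L(Lb+M)^{-1}E_G\log w$. The right side is continuous in $G$, and for large $L$ it exceeds $c$ at $G=F$. \epf

For each rational $c>0$, countably many of these neighbourhoods cover the set $\{F\in\cM:K(F,\cP^*)>c\}$. We thus obtain kernels $e_1,e_2,\dots$ of degrees $m_j$, each bounded away from zero and with mean one on $\cP$. We include $e_1\equiv1$, $m_1=1$. Writing $\gamma_j(G)=m_j^{-1}E_G\log e_j$, we have:
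\begin{equation}\label{list}
\text{if }0<c<K(F,\cP^*),\text{ then some }\gamma_j\text{ exceeds }c\text{ in a neighbourhood of }F.
\end{equation}

For sample size $n$ put $B=2+\log n$, $s=\lfloor n^{2/3}\rfloor$ and
\[
J_n=\{j\le B:\ m_j\le B,\ 1/B\le e_j\le B\}.
\]
For $j\in J_n$ let $\hat\gamma_j$ be the average of $m_j^{-1}\log e_j$ over $\lfloor s/m_j\rfloor$ disjoint blocks of the first $s$ observations, an empty average being $0$. Let $\hat\jmath$ be the first maximizer of $\hat\gamma_j$. From the remaining observations form $N=\lfloor(n-s)/m_{\hat\jmath}\rfloor$ disjoint blocks, and let $t_1,\dots,t_N$ be the values of $e_{\hat\jmath}$ on them.

These values are turned into a $p$-value by composing random monotone maps, a device similar to Horstein's scheme \cite{Hor}. For $t\in[1/B,B]$ let
\[
f_t(y)=y+(t-1)\,\omega(y),\qquad \omega(y)=\min\{y,(1-y)/B\}.
\]
The map $f_t$ fixes $0$ and $1$ and has the positive slopes $t$ and $1-(t-1)/B$. So it is an increasing homeomorphism of $[0,1]$. Our test is
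\begin{equation}\label{test}
p_n=\Phi_n^{-1}(U),\qquad \Phi_n=f_{t_N}\circ\dots\circ f_{t_1},
\end{equation}
where $\Phi_n$ is the identity map if $N=0$.

\begin{lemma}\label{chain}
The test \eqref{test} is exact. If $F\in\cM$ and $0<c<K(F,\cP^*)$, there are a neighbourhood $O$ of $F$ and $n_0$ such that
\[
P_G\big\{\Phi_n(e^{-nc})<1-e^{-\sqrt n}\big\}\le n^{-2},\qquad G\in O\cap\cM,\ n\ge n_0 .
\]
\end{lemma}

\pf Let $y_0=\alpha$ and $y_i=f_{t_i}(y_{i-1})$. Given the first $s$ observations, the $t_i$ are i.i.d. Under $P\in\cP$ they have mean one, so $(y_i)$ is a martingale and $P\{p_n\le\alpha\}=E\Phi_n(\alpha)=\alpha$.

Now choose $\varepsilon>0$ with $c+4\varepsilon<K(F,\cP^*)$. By \eqref{list} there are $j_0$ and $O$ with $\gamma_{j_0}>c+4\varepsilon$ on $O\cap\cM$. All estimates below hold for large $n$, uniformly in $G\in O\cap\cM$.

We have $j_0\in J_n$. By Hoeffding's inequality, $|\hat\gamma_j-\gamma_j(G)|\le\varepsilon$ for all $j\in J_n$, except with probability at most
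\[
2B\exp\{-\varepsilon^2s/(4B\log^2B)\}\le n^{-2}/2 .
\]
Fix the first $s$ observations outside this exceptional event. Then $\gamma_{\hat\jmath}(G)\ge c+2\varepsilon$, so $g=E_G\log t_1$ satisfies
\[
0<g\le\log B,\qquad Ng\ge n(c+\varepsilon).
\]

Take $\alpha=e^{-nc}$ and put
\[
z_i=\log\frac{y_i}{1-y_i},\qquad \lambda_i=\frac{\omega(y_{i-1})}{y_{i-1}},\qquad \mu_i=\frac{\omega(y_{i-1})}{1-y_{i-1}} .
\]
Here $0<\lambda_i\le1$ and $0<\mu_i\le1/B$. Moreover $\lambda_i=1$ if $z_{i-1}\le-\log B$, and $\mu_i=1/B$ otherwise. By concavity of the logarithm,
\[
z_i-z_{i-1}=\log(1+\lambda_i(t_i-1))-\log(1-\mu_i(t_i-1))\ge(\lambda_i+\mu_i)\log t_i .
\]
The martingale $\sum_{i\le k}(\lambda_i+\mu_i)(\log t_i-g)$ has increments bounded by $3\log B$. By the maximal form of Azuma's inequality it stays in $[-n^{2/3},n^{2/3}]$, except with probability at most $2\exp\{-n^{1/3}/(18\log^2B)\}\le n^{-2}/2$. When it stays there,
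\begin{equation}\label{drift}
z_k-z_l\ge g\sum_{i=l+1}^k(\lambda_i+\mu_i)-2n^{2/3},\qquad 0\le l\le k\le N .
\end{equation}

Let $\tau$ be the first $i$ with $z_i>-\log B$, and $\tau=N$ if there is none. If $\tau\ge1$, then $z_{\tau-1}\le0$ and $z_0\ge-nc$, so \eqref{drift} gives $(\tau-1)g\le nc+2n^{2/3}$. In all cases, therefore, $(N-\tau)g\ge n\varepsilon/2$, and in particular $\tau<N$. Applying \eqref{drift} from $\tau$ to $N$ we get
\[
z_N\ge-\log B+\frac{n\varepsilon}{2B}-2n^{2/3}\ge\sqrt n .
\]
Since $1-y_N\le e^{-z_N}$, the lemma follows. \epf

\subsection{Bahadur efficiency}

\begin{theorem}\label{main}
Let $\cP\subset\cM$ be any non-empty family and let $F\in\cM$.
\begin{itemize}
\item[(i)] Every parameter-free test has locally uniform slope at most $2K(F,\cP^*)$. The exact test \eqref{test}, which does not depend on $F$, attains this value.
\item[(ii)] Almost surely under $F$, simultaneously for all $u\in(0,1)$,
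\[
\liminf_{n\to\infty}-2n^{-1}\log\Phi_n^{-1}(u)\ge2K(F,\cP^*).
\]
\item[(iii)] Every parameter-free test satisfies $\limsup-2n^{-1}\log p_n\le2K(F,\widehat{\cP})$ almost surely under $F$.
\end{itemize}
In particular, \eqref{test} is Bahadur optimal at every $F$ with $K(F,\cP^*)=K(F,\cP)$.
\end{theorem}

\pf For the test \eqref{test} we have $P_G\{p_n\le\alpha\}=E_G\Phi_n(\alpha)$, so lemma \ref{chain} gives \eqref{unif} for $c<K(F,\cP^*)$. With the Borel--Cantelli lemma it also gives $\Phi_n(e^{-nc})\to1$ almost surely. Then $\Phi_n^{-1}(u)\le e^{-nc}$ eventually for each $u<1$, which proves (ii).

For the upper bounds take any parameter-free test and any $\alpha$. Let $\alpha'\le\alpha$ be the common null probability of $\{p_n\le\alpha\}$. Then
\begin{equation}\label{testid}
h_{n,\alpha}(x_1,\dots,x_n)=P\{p_n(x_1,\dots,x_n,U)\le\alpha\}-\alpha'
\end{equation}
is an identity. Hence $P_G\{p_n\le\alpha\}\le\alpha$ for all $G\in\widehat{\cP}$.

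Let $G\in\widehat{\cP}$ have $k=K(F,G)<\infty$, and put $L_n=\sum_{i\le n}\log\frac{dF}{dG}(X_i)$. A change of measure gives
\[
P_F\{p_n\le e^{-n(k+2\varepsilon)},\ L_n\le n(k+\varepsilon)\}\le e^{-n\varepsilon}.
\]
Since $L_n/n\to k$ almost surely, (iii) follows from the Borel--Cantelli lemma, on letting $\varepsilon\to0$ and taking a minimizing sequence of laws $G$.

It remains to prove the upper bound in (i). Suppose that \eqref{unif} holds for $O$ and $c$, and that $K(F,G)<c'<c$ for some $G\in\cP^*$. Truncate $dF/dG$ from above and below, approximate it boundedly by continuous functions, and normalize. This gives a continuous $\rho>0$ on $\overline{\cX}$ with
\[
\int\rho\,dG=1,\qquad \rho G\in O,\qquad \int\rho\log\rho\,dG<c'.
\]
Apply the definition of $\cP^*$ to the identity $\alpha^{-1}h_{n,\alpha}$ with $\alpha=e^{-nc}$. We get laws $G_n\in\cM$ with $G_n\to G$ and $P_{G_n}\{p_n\le e^{-nc}\}\le2e^{-nc}$.

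Let $F_n=\rho G_n/\int\rho\,dG_n$. Then $F_n\in O\cap\cM$ for large $n$, and $K(F_n,G_n)\to\int\rho\log\rho\,dG$. The functions $\log(dF_n/dG_n)$ are uniformly bounded. So a change of measure and Chebyshev's inequality give
\[
P_{F_n}\{p_n\le e^{-nc}\}\le2e^{-n(c-c')}+P_{F_n}\Big\{\sum_{i\le n}\log\frac{dF_n}{dG_n}(X_i)>nc'\Big\}\to0 .
\]
This contradicts \eqref{unif}. \epf

On a compact space it follows that locally uniform consistency and full efficiency are attainable for exactly the same closed families.

\begin{corollary}\label{compact}
Let $\cX=\overline{\cX}$ and let $\cP$ be closed. The following are equivalent.
\begin{itemize}
\item[(a)] $\cP^*=\cP$.
\item[(b)] For some parameter-free test and some $\alpha\in(0,1)$, every $F\notin\cP$ has a neighbourhood in which $P_G\{p_n\le\alpha\}\to1$ uniformly.
\item[(c)] Some exact test has Bahadur exact slope and locally uniform slope $2K(F,\cP)$ at every $F$.
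\end{itemize}
They hold whenever $\cP$ is the set of all solutions of a system of continuous identities, and so whenever it is characterized by $T_1\overset{d}{=}T_2$ with $T_1,T_2$ continuous.
\end{corollary}

\pf Theorem \ref{main} shows that (a) implies (c). Since $K(F,\cP)>0$ outside the closed set $\cP$, (c) implies (b). Under (b), for large $n$ the identity \eqref{testid} has mean at least $(1-\alpha)/2$ in a neighbourhood of a given $F\notin\cP$. Rescaling it shows $F\notin\cP^*$, which gives (a). Finally, if $h$ is a continuous identity and $G\in\cP^*$, then $|th(G)|\le1$ for all $t$, so $h(G)=0$. \epf

\begin{corollary}\label{finite}
Let $\cX$ be finite and $\cP$ arbitrary. Let $\mathcal Z$ be the set of points of the probability simplex at which every polynomial vanishing on $\cP$ vanishes. The largest Bahadur exact slope of a parameter-free test at $F$ is $2K(F,\mathcal Z)$.
\end{corollary}

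\pf The functionals $h(G)$ are exactly the polynomials on the simplex. Hence $\widehat{\cP}=\cP^*=\mathcal Z$, and we apply theorem \ref{main}(ii) and (iii). \epf

\begin{example}\rm
Suppose that exponential lifetimes with unknown rate are recorded only as falling in $[0,1)$, $[1,t)$ or $[t,\infty)$. The null family is then the curve of survival probabilities $(S_1,S_2)=(q,q^t)$, $0<q<1$.

If $t=k/l$ is rational, the equation $S_2^l=S_1^k$ defines the closure of this curve. Since $K(F,\cdot)$ is a continuous map of the simplex into $[0,\infty]$, there is an exact test that is Bahadur optimal at all alternatives.

If $t$ is irrational, the functions $q^{i+jt}$, $i,j\ge0$, are linearly independent, so $\mathcal Z$ is the whole simplex. Every parameter-free test then has power equal to its size.
\end{example}

\subsection{Local Bahadur efficiency}

If $\cX$ is not compact, $\cP^*$ may contain laws with mass outside $\cX$, and it can be hard to describe. A local lower bound needs only the projections of kernels. Fix $P\in\cP$. For an identity $h$ that is continuous on $\cX^m$ put
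\[
\psi_h(x)=\sum_{i=1}^mE_P(h\mid X_i=x).
\]
These functions have mean zero and form a linear space. Let $\Pi$ be the orthogonal projection onto its closure in $L^2(P)$.

\begin{theorem}\label{local}
Let $F_\theta\in\cM$ satisfy $K(F_\theta,P)=O(\theta^2)$ as $\theta\to0$. Suppose there is $v\in L^2(P)$ with $\int\varphi\,d(F_\theta-P)=\theta\int\varphi v\,dP+o(\theta)$ for every bounded Borel $\varphi$. Then
\[
2K(F_\theta,\cP^*)\ge\|\Pi v\|^2\theta^2+o(\theta^2).
\]
\end{theorem}

\pf By compactness and lower semicontinuity, $K(F_\theta,\cP^*)$ is attained at some $G=G_\theta$. Write $G(\cX)=1-\varepsilon$ and $G'=G(\cdot\mid\cX)$. Then
\[
K(F_\theta,G')-\log(1-\varepsilon)=K(F_\theta,G)\le K(F_\theta,P).
\]
So $\varepsilon=O(\theta^2)$, and by Pinsker's inequality $G'-P$ is $O(\theta)$ in total variation.

Fix a continuous identity $h$ and put $\psi=\psi_h$. There are $G_k\in\cM$ with $G_k\to G$ and $h(G_k)\to0$. The lower and upper semicontinuous envelopes $h_-,h_+$ of $h$ on $\overline{\cX}^{\,m}$ agree with $h$ on $\cX^m$. The portmanteau theorem gives $h_-(G)\le0\le h_+(G)$, whence
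\[
(1-\varepsilon)^m|h(G')|\le m\varepsilon\|h\|_\infty .
\]
By multilinearity $h(G')=\int\psi\,dG'+O(\theta^2)$. Thus $\int\psi\,dG'=O(\theta^2)$ and
\[
\log\int e^{\theta\psi}dG'=\tfrac12\theta^2\|\psi\|^2+O(|\theta|^3).
\]
Now \eqref{DV} with $\varphi=\theta\psi$ yields
\[
2K(F_\theta,\cP^*)\ge2K(F_\theta,G')\ge\theta^2\big(2\langle\psi,v\rangle-\|\psi\|^2\big)+o(\theta^2).
\]
The supremum of the bracket over $\psi$ is $\|\Pi v\|^2$. \epf

For regular families and alternatives, $2K(F_\theta,\cP)=\|v^\perp\|^2\theta^2+o(\theta^2)$, where $v^\perp$ is the part of $v$ orthogonal to the scores of $\cP$. If this expansion holds and $\Pi v=v^\perp\ne0$, the test \eqref{test} has local Bahadur efficiency one. For comparison, the integral-type statistic of \cite{Mil} has local index $\langle\psi,v\rangle^2/\|\psi\|^2$ for a single function $\psi$.

\section{Non-randomized Test $p_n'$}

We now show that a wide class of families has characterizations. Let $\cX\subset\R^d$ be open and connected, and let $\overline{\cX}$ be its one-point compactification. Let $A_0,\dots,A_r$, $r\ge1$, be linear differential operators with real-analytic coefficients, linearly independent over $\R$. They act on smooth compactly supported test functions $g$, scalar or vector-valued, and return real functions. For $G\in\cM$ put
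\[
N_G=\Big\{a\in\R^{r+1}:\ \sum_{j=0}^ra_j\int A_jg\,dG=0\ \text{ for all }g\Big\}.
\]
So $a\in N_G$ means that $G$ solves a linear differential equation with parameter $a$. Such Stein-type relations are usually applied to testing by inserting an estimate of the parameter (see e.g.\ \cite{BE}). We shall eliminate it instead.

Let $V\subset\R^{r+1}$ be the common zero set of finitely many homogeneous polynomials $Q_i$ of positive degree. We consider the family
\begin{equation}\label{family}
\cP=\{G\in\cM:\ N_G\text{ is a line contained in }V,\text{ or }\dim N_G\ge2\},
\end{equation}
assumed non-empty. For $V=\R^{r+1}$ it consists of all laws that solve the equation for some $a\ne0$.

\subsection{An ancillary statistic}

For finitely many non-atomic laws, randomization can be removed by Lyapunov's theorem \cite{DWW}. That theorem does not cover infinite families. We use differential operators to produce unbiased estimators of zero, as in \cite{Wij}, and add oscillations as in the convex integration method of \cite{Nash,DLS}.

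\begin{lemma}\label{anc}
Let $D\neq0$ be a scalar linear differential operator with real-analytic coefficients on a connected open set $\Omega\subset\R^k$. There is a Borel function $T:\Omega\to(0,1)$ that is uniformly distributed under every probability density $f$ satisfying $\int f\,Dg\,dx=0$ for all $g\in C_c^\infty(\Omega)$.
\end{lemma}

\pf Let $\mathcal N=\{Dg:g\in C_c^\infty(\Omega)\}$, and let $D=\sum_{|\beta|\le l}c_\beta\partial^\beta$ have order $l$. Choose $\xi\ne0$ such that $\sigma=\sum_{|\beta|=l}c_\beta\xi^\beta$ is not identically zero. By analyticity the open set $\Omega'=\{\sigma\ne0\}$ has full measure in $\Omega$. For $\chi\in C_c^\infty(\Omega')$ we have, uniformly in $x$ as $t\to\infty$,
\begin{equation}\label{wave}
D\big(t^{-l}\sigma^{-1}\chi\cos(t\xi\cdot x-l\pi/2)\big)=\chi\cos(t\xi\cdot x)+O(1/t).
\end{equation}

Let $\ell_1,\ell_2,\dots$ be the non-constant Legendre polynomials on $[0,1]$. Call $\kappa$ \emph{admissible} if it is a finite sum
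\[
\kappa(x,u)=1+\sum_iw_i(x)\ell_i(u),\qquad w_i\in\mathcal N,\qquad \inf\kappa>0 .
\]
Then $\kappa(x,\cdot)$ is a probability density on $[0,1]$. Denote its mean by $m(x)$ and its variance by $v(x)$. For each $f$ as in the lemma,
\begin{equation}\label{marg}
\int f(x)\kappa(x,u)\,dx=1,\qquad 0\le u\le1 .
\end{equation}

Let $\kappa$ be admissible and let $\chi\in C_c^\infty(\Omega')$, $0\le\chi\le1$. The function $\frac12\chi(x)\kappa(x,u)(u-m(x))$ is a polynomial in $u$ with integral zero. So it is a finite sum $\sum_i\chi_i(x)\ell_i(u)$ with $\chi_i\in C_c^\infty(\Omega')$. Applying \eqref{wave} to each $\chi_i$, we obtain for large $t$ an admissible function
\[
\kappa^{(t)}=\kappa\cdot\big(1+\tfrac12\chi\,(u-m)\cos(t\xi\cdot x)\big)+O(1/t).
\]
Its mean is $m^{(t)}=m+\frac12\chi v\cos(t\xi\cdot x)+O(1/t)$. Fix a probability measure $\nu$ with a positive density on $\Omega$. By the Riemann--Lebesgue lemma, $m^{(t)}-m\to0$ weakly in $L^2(\nu)$, while $\|m^{(t)}-m\|^2\to\frac18\int\chi^2v^2d\nu$.

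Start from $\kappa_1\equiv1$ and repeat this step. At each step take $\chi=1$ outside a set of small $\nu$-measure, and then take $t$ large. We get admissible $\kappa_j$, with means $m_j$ and variances $v_j$, such that $d_j=m_{j+1}-m_j$ satisfy
\[
\|d_j\|^2\ge\tfrac18\|v_j\|^2-2^{-j},\qquad |\langle d_i,d_j\rangle|\le4^{-j}\quad(i<j).
\]
Hence $\|m_{q+1}-m_p\|^2$ differs from $\sum_{j=p}^q\|d_j\|^2$ by at most $2\sum_{j\ge p}j4^{-j}$. Since $0\le m_j\le1$, we get $\sum\|d_j\|^2<\infty$. It follows that $v_j\to0$ and that $m_j$ converges to some $T$ in $L^2(\nu)$. Along a subsequence both limits hold almost everywhere.

For a $1$-Lipschitz function $\varphi$, \eqref{marg} gives
\[
\Big|\int_0^1\varphi(u)\,du-\int\varphi(m_j)f\,dx\Big|\le\int\sqrt{v_j}\,f\,dx .
\]
By bounded convergence $T$ is uniform under $f$. Redefining $T$ as $1/2$ where it is not in $(0,1)$ does not change this. \epf

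\subsection{Characterization and Bahadur efficiency}

Put $w_G(g)=(\int A_0g\,dG,\dots,\int A_rg\,dG)$. Let $a_G(g_1,\dots,g_r)$ be the cross product of $w_G(g_1),\dots,w_G(g_r)$ in $\R^{r+1}$.

\begin{theorem}\label{stein}
Let $\cP$ be the family \eqref{family}.
\begin{itemize}
\item[(a)] A law $G\in\cM$ belongs to $\cP$ if and only if, for all test functions and all $i$,
\begin{equation}\label{det}
\det\big(w_G(g_0),\dots,w_G(g_r)\big)=0,\qquad Q_i\big(a_G(g_1,\dots,g_r)\big)=0 .
\end{equation}
\item[(b)] There is a non-randomized statistic $S\in[0,1)$ of a fixed number of observations such that an absolutely continuous $G$ belongs to $\cP$ if and only if $S$ is uniform, or equivalently $S\overset{d}{=}(S+\sqrt2)\bmod1$. For $V=\R^{r+1}$, $3(r+1)$ observations suffice.
\item[(c)] The test \eqref{test} is Bahadur optimal at every $F\in\cM$.
\item[(d)] There are non-randomized statistics $p_n'$, $n>r+1$, that are uniform under every absolutely continuous member of $\cP$ and satisfy, almost surely under every $F\in\cM$,
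\[
\liminf_{n\to\infty}-2n^{-1}\log p_n'\ge2K(F,\cP).
\]
\end{itemize}
\end{theorem}

\pf (a) The vectors $w_G(g)$ form the linear space $N_G^\perp$. So all the determinants vanish if and only if $N_G\ne\{0\}$. If $\dim N_G\ge2$, all cross products are zero. If $N_G$ is a line, they lie in it and some are non-zero. In that case the second equation says that $N_G\subset V$.

(c) The left sides of \eqref{det} are homogeneous polynomials in integrals of continuous compactly supported functions. They are therefore identities that extend continuously to $\overline{\cM}$, and they vanish on $\cP^*$. Let $G\in\cP^*$ and $K(F,G)<\infty$. Then $G(\cX)>0$, and by homogeneity and (a) the law $G'=G(\cdot\mid\cX)$ is in $\cP$. Since $K(F,G)\ge K(F,G')$, we get $K(F,\cP^*)=K(F,\cP)$, and theorem \ref{main} applies.

(d) On $\Omega=\cX^{r+1}$ consider the operator
\[
D=\sum_\pi\mathrm{sgn}(\pi)\,A_{\pi(0)}\otimes\dots\otimes A_{\pi(r)},
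\]
the sum being over permutations of $\{0,\dots,r\}$. It maps $g_0\otimes\dots\otimes g_r$ to $\det[(A_jg_i)(x_i)]$. As the $A_j$ are linearly independent, the vectors $((A_jg)(x))_j$ span $\R^{r+1}$, so $D\ne0$. For vector-valued test functions we restrict $D$ to one component on which it is non-zero.

For $G\in\cP$ we have $\int Dg\,dG^{\otimes(r+1)}=0$. For product test functions this is \eqref{det}, and their span is dense in $C_c^\infty(\Omega)$. So lemma \ref{anc} gives a statistic $T(X_1,\dots,X_{r+1})\in(0,1)$ that is uniform under all absolutely continuous members of $\cP$.

Let $p_n'$ be the test \eqref{test} computed from $X_{r+2},\dots,X_n$, with $T$ in place of $U$. It is uniform under these members. Under an alternative $T$ need not be uniform, but theorem \ref{main}(ii) holds for all $u$ at once. This proves (d).

(b) The vector functions $(A_0g,\dots,A_rg)$ form a separable set in the uniform norm. Hence countably many of the equations \eqref{det} imply the rest. Write them as $h_j(G)=0$, $j\ge1$, with kernels of a common degree $m$ and $|h_j|\le1$. Let $q(y,\cdot)$ be the quantile function of the density
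\[
1+\sum_{j\ge1}2^{-j-1}h_j(y)\cos\pi ju,\qquad 0<u<1 .
\]
For a block $Y$ of $m$ observations, $q(Y,U)$ has density $1+\sum2^{-j-1}h_j(G)\cos\pi ju$. So it is uniform if and only if $G\in\cP$.

Take two more blocks $Y',Y''$ of size $r+1$. The pair $\big(T(Y'),\,q(Y,T(Y''))\big)$ has independent components. It is uniform on the square if and only if $T(Y')$ is uniform and $G\in\cP$. For absolutely continuous $G$ this is equivalent to $G\in\cP$.

Let $S$ be the image of the pair under a Borel isomorphism of the square onto $[0,1)$ that preserves Lebesgue measure. The last equivalence in (b) holds because only the uniform law is invariant under an irrational rotation. If $V=\R^{r+1}$, we can take $m=r+1$. \epf

In the examples below, optimality follows from (d) and the bound $2K(F,\cP_0)$ on the slope, where $\cP_0\subset\cP$ is the absolutely continuous null family being tested.

\begin{example}\rm
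Consider the generalized Pareto laws on $(0,\infty)$, with survival function $(1+\xi x/\sigma)_+^{-1/\xi}$ and unknown $\sigma>0$, $\xi\in\R$. The null distributions of the standard tests for this family depend on $\xi$ \cite{CS}. Take $A_0g=g'$, $A_1g=xg'$, $A_2g=g$ and $V=\R^3$. The equation is
\[
((a_0+a_1x)G)'=a_2G,
\]
and the generalized Pareto law solves it with $a=(\sigma,\xi,-1)$.

Conversely, let $G\in\cP$. If $a_1=0$, then $G$ is exponential. Otherwise put $\beta=-a_0/a_1$ and $\eta=a_2/a_1$. On each side of $\beta$ the law has a density $C|x-\beta|^{\eta-1}$. For $\beta<0$ this is generalized Pareto. A pure power is never integrable on $(\beta,\infty)$, which excludes $\beta=0$ and forces $G$ to live on $(0,\beta]$ when $\beta>0$. In that case either $G=\delta_\beta$, or $\eta>0$ and $(a_0+a_1x)G$ has a continuous density. The latter gives $a_2G\{\beta\}=0$, so there is no atom and $G$ is generalized Pareto.

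Thus $\cP$ consists of the generalized Pareto laws and the point masses. Among absolutely continuous laws, the generalized Pareto family is characterized by the uniformity of one statistic of nine observations. The test $p_n'$ is exact and is Bahadur optimal against every law on $(0,\infty)$ that is not a point mass.
\end{example}

\begin{example}\rm
Let the null family consist of all probability densities on $\R$ that solve Pearson's equation $(af)'=bf$ in the sense of distributions, for some polynomials with $\deg a\le2$, $\deg b\le1$, not both zero. It contains all the Pearson types, as well as mixtures of types that solve the same equation. Here $r=4$ and $V=\R^5$.

Let $G\in\cP$. If $a\equiv0$, then $G$ is a point mass. Otherwise $G$ has a smooth density $f$ off the roots of $a$, and possibly atoms at these roots. Since $(af)'=bG$ is a measure, $af$ has one-sided limits at each root. They are zero because $f$ is integrable. Hence $(af)'$ has no atoms, and $f$ itself solves the equation.

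For absolutely continuous $F$, therefore, $K(F,\cP)$ equals the distance to the null family. So $p_n'$ is exact and is Bahadur optimal against all such $F$.
\end{example}

\begin{example}\rm
The extended exponential law is used as an alternative in \cite{Mil}. With unknown scale, and with its gamma limit included, it gives the densities $(c_0+c_1x)e^{-\lambda x}$ on $(0,\infty)$, where $c_0,c_1\ge0$ and $\lambda>0$. Take $A_jg=g^{(j)}$, $j=0,1,2$, and $V=\{a_1^2=4a_0a_2\}$.

A line in $V$ gives an equation with a double characteristic root. If $\dim N_G\ge2$, then $G$ solves a first order equation and is exponential. So \eqref{family} is exactly this family, and $p_n'$ is exact and Bahadur optimal against all alternatives.
\end{example}

\begin{example}\rm
Consider the Student laws on $\R^d$ with unknown location, scatter matrix and degrees of freedom. These are the probability densities proportional to $a^{\eta-1}$, where $a$ is a positive quadratic polynomial with positive definite leading part. They solve $\nabla(aG)=bG$ with $b=\eta\nabla a$. Take the operators $g\mapsto a\,\mathrm{div}\,g+b\cdot g$, with $\deg a\le2$ and $b$ affine. Let $V$ be the set of pairs for which $\nabla a$ and $b$ are linearly dependent. It is defined by quadratic minors.

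Let $P$ be a Student law with pair $(a,b)$, and let $(\tilde a,\tilde b)\in N_P$. Then $a(\tilde b-\nabla\tilde a)=(\eta-1)\tilde a\nabla a$. Since $\eta\neq1$ and $a$ is irreducible over $\R$, $a$ divides $\tilde a$. So $N_P$ is a line, spanned by some $a_P(g_1,\dots,g_r)$.

This cross product is continuous in the law. Hence each $G\in\cP$ close to $P$ in total variation solves the equation with a pair in $V$ close to $(a,b)$, and is again a Student law. By Pinsker's inequality there is $\varepsilon>0$ such that, whenever $K(F,P)<\varepsilon$, every $G\in\cP$ with $K(F,G)<\varepsilon$ is a Student law. Thus $p_n'$ is exact on the whole Student family and is Bahadur optimal at all such $F$.
\end{example}

\section{Application to testing of symmetry}

Theorem \ref{main} does not require a finite number of parameters. Let $\mathcal S$ be the family of all laws on $\R$ that are symmetric about some point. The usual tests of symmetry cease to be distribution-free when the centre is estimated (see \cite{MO}).

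\begin{theorem}\label{sym}
There is a randomized test whose $p$-value is uniform under every law in $\mathcal S$, for every $n$, and which is Bahadur optimal at every law on $\R$.
\end{theorem}

\pf Take $\overline{\cX}=[-\infty,\infty]$. Let $G^-$ be the reflection of $G$ in the origin, and define the pseudometric
\[
\Delta(G,H)=\inf_c\sup_x|G(x)-H(x-c)| .
\]
For $x,y\in\R^m$ with empirical laws $G_x,G_y$, put
\[
h_m(x,y)=\Delta(G_x,G_y^-)-\Delta(G_x,G_y).
\]
This bounded function is semialgebraic, hence Borel. It is an identity for $\mathcal S$, because reflecting the second sample in the centre preserves its law and $\Delta$ ignores shifts.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the expected Kolmogorov distance between any law and the empirical law of $m$ observations from it is at most $\sqrt{\pi/(2m)}$. The triangle inequality then gives
\[
h_m(G)\ge\Delta(G,G^-)-6/\sqrt m,\qquad G\in\cM .
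\]

Let $G\in\mathcal S^*$. Using the identities $mh_m$, we find $G_m\to G$ with $\Delta(G_m,G_m^-)\to0$. Averaging $G_m$ with a suitable reflection of itself gives a law $S_m$, symmetric about some $c_m$, whose Kolmogorov distance from $G_m$ tends to zero. So $S_m\to G$. Let $\nu$ be the restriction of $G$ to $\R$. Along a subsequence one of two cases occurs.

If $c_m\to c\in\R$, then $\nu$ is symmetric about $c$. We put $S=\nu+(1-\nu(\R))\delta_c$.

If $|c_m|\to\infty$, each bounded interval is eventually disjoint from its mirror image in $c_m$, so $\nu(\R)\le1/2$. We put $S=\nu+\nu^-+(1-2\nu(\R))\delta_0$.

In both cases $S\in\mathcal S$ and $\nu\le S$. Hence $K(F,G)\ge K(F,S)$ for every $F$ on $\R$. So $K(F,\mathcal S^*)=K(F,\mathcal S)$, and theorem \ref{main} applies. \epf

\section{Comparison with conservative tests}

Table \ref{tab} lists the cases in which we have shown that an exact test reaches the bound $2K(F,\cP)$. In these cases no test does better in Bahadur's sense, even if its size only has to be bounded by the level.

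\begin{table}[ht]\centering\small
\caption{Exact tests with Bahadur efficiency one}\label{tab}
\bigskip
\begin{tabular}{|p{4.5cm}|c|p{4.0cm}|}
\hline
Null hypothesis & Randomized & Alternatives\\
\hline
Continuous characterization on a compact space & yes & all\\
Symmetry, unknown centre & yes & all\\
Generalized Pareto & no & all but point masses\\
Pearson's equation & no & absolutely continuous\\
Extended exponential & no & all\\
Student on $\R^d$ & no & Kullback--Leibler neighbourhood of each null law\\
\hline
\end{tabular}
\end{table}

The analogous statement for the type II error at a fixed level is false. Let $\cX=\{-1,1,2\}$, let $\cP$ be the segment of laws with mean zero, and let $F$ be uniform on $\{1,2\}$. The test that rejects when no observation equals $-1$ has size $2^{-n}$ and never errs under $F$.

Now let $\varphi$ be a critical function with $\varphi(P)=\alpha<1$ for all $P\in\cP$. This polynomial relation extends to the whole line through $\cP$, which contains the signed measure $\sigma=2\delta_1-\delta_2$. Since $|\sigma|\le4F$,
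\[
1-\alpha=\int(1-\varphi)\,d\sigma^{\otimes n}\le4^nE_F(1-\varphi).
\]
So parameter-free tests have a finite type II error exponent at $F$, although by corollary \ref{finite} they lose nothing in Bahadur's sense.

\section{Conclusion}

The best locally uniform Bahadur slope of randomized parameter-free tests was found for every null family. It depends on the family only through its identities. On a compact sample space, a continuous characterization suffices to remove the parameter with no loss of Bahadur efficiency. Such optimal tests were also obtained for symmetry about an unknown centre and for the families \eqref{family}, and without randomization in the examples of section 3.

These are results on what is attainable. The block lengths in lemma \ref{exact} come from a compactness argument, and the statistic of lemma \ref{anc} is only shown to be measurable. We make no claim about power in small samples.

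\end{document}
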